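\documentclass[abstract=on]{scrartcl}
\setkomafont{sectioning}{\normalfont\normalcolor\bfseries}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{ex}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\cxx}{\mathbf{x}^{\widehat{\mathrm{II}}}}
\newcommand{\Ct}{\mathbf{C}^{\mathrm{II}}}

\begin{document}
\title{A Short Proof for the Real Sparse Fast DCT of Vectors with Short Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\x\in\RR^N$, $N=2^J$, have a short support of length $m$, and let a bound $M$ with $m\le M\le N$ be given. Bittens and Plonka showed that, under a non-cancellation condition, $\x$ can be recovered from $\OO(M+m\log\frac NM)$ samples of its discrete cosine transform of type II, deterministically and in real arithmetic, in time $\OO(M\log M+m\log\frac NM)$. We give a short proof of a stronger statement: fewer than $14M$ samples, fixed in advance, and $\OO(M\log M+\log\frac NM)$ real operations suffice, and the non-cancellation condition can be dropped. The proof uses a different algorithm, made of four short inverse DCTs and the two-term case of Prony's method. We also give a brief verification of the original algorithm under its original hypotheses. All results assume exact data and exact real arithmetic at unit cost.
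\end{abstract}
\textbf{Keywords.}\quad discrete cosine transform, deterministic sparse fast DCT, short support, Prony's method
\newline
\textbf{AMS Subject Classification.}\quad 65T50, 42A38, 65Y20.

\section{Introduction}
A vector whose nonzero entries lie in a short interval can be recovered from a small part of its Fourier transform. If the length of the interval is bounded by a known number $M$, the deterministic method of Plonka and Wannenwetsch \cite{PW} needs only $\OO(M)$ exact samples. It rests on the fact that periodizing such a vector to length $2M$ or more never adds two nonzero entries. For the discrete cosine transform (DCT) this fails. Subsampling the DCT corresponds to folding the vector, and entries on opposite sides of a fold collide and may cancel.

Bittens and Plonka first treated the DCT by a reduction to a complex sparse FFT \cite{BP1}. In \cite{BP2} they then obtained a deterministic algorithm in real arithmetic. Their main theorem (\cite{BP2}, Theorem 4.2, with correctness established in Theorems 3.3 and 3.4) concerns a vector $\x\in\RR^{N}$, $N=2^J$, with support length $m\le M$ whose first and last nonzero entries do not cancel. It states that $\x$ is recovered in time $\OO(M\log M+m\log\frac NM)$ from $\OO(M+m\log\frac NM)$ samples. The folds are undone one at a time. The proof follows the support through all levels, uses odd Vandermonde determinants at the levels without collisions, and uses a block factorization of sine and cosine matrices at the remaining level. We are not aware of any other proof.

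We show that all folds can be undone at once. Cut $\x$ into blocks of length at least $M$, reverse every second block, and write the blocks as the rows of an array. Each column then has at most two nonzero entries, and they are adjacent. Four inverse DCTs of the length of one block yield four moments of every column, and four moments determine two entries. The argument consists of one trigonometric identity and one computation with two-term sums. For exact data it gives the recovery theorem of \cite{BP2} with better bounds and without the non-cancellation condition, see Theorem \ref{thm:main}.

The tools are known. The column sums of our array are the reflected periodization of \cite{BP2}, and the case $i=0$ of Lemma \ref{lem:moments} is Lemma 2.3 there. Subsampling with a few shifts, followed by Prony's method \cite{Prony} in each aliased bin, has been used for the DFT by Ghazi et al.\ \cite{GHIKPS} and by Hsieh, Lu and Pei \cite{HLP}, who control the number of collisions by assuming a random support; see also \cite{BCL}. Separating a scale from a shift in cosine sums by the product formula is a device used by Cuyt and Lee \cite[Section 3.1]{CL}. Our contribution is to combine these tools with the observation that a short support allows at most two, adjacent, entries per bin for every input, so that no iteration is needed.

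\subsection{Notation and Problem Statement}
Throughout, $N=2^J$ with $J\ge1$, and logarithms are to base $2$. Let $\x=(x_l)_{l=0}^{N-1}\in\RR^N$ be nonzero, and let $\mu$ and $\nu$ be the indices of its first and last nonzero entry. We call $\{\mu,\dotsc,\nu\}$ the \emph{support interval} and $m\coloneqq\nu-\mu+1$ the \emph{support length} of $\x$. The \emph{non-cancellation condition} of \cite{BP2}, which we need only in Section \ref{sec:iterative}, is
\begin{equation}\label{eq:nc}
 x_\mu+x_\nu\neq0\qquad\text{if $m$ is even.}
\end{equation}
The \emph{DCT-II} of $\x$ is $\cxx\coloneqq\Ct_N\x$, where
\[
 \Ct_n\coloneqq\sqrt{\frac2n}\left(\varepsilon_k\cos\frac{k(2l+1)\pi}{2n}\right)_{k,\,l=0}^{n-1},
 \qquad \varepsilon_0\coloneqq\frac1{\sqrt2},\quad \varepsilon_k\coloneqq1\ \text{ for }k\ge1 .
\]
It is convenient to drop the normalization. We set
\[
 \theta_l\coloneqq\frac{(2l+1)\pi}{2N},\qquad c_k\coloneqq\sum_{l=0}^{N-1}x_l\cos(k\theta_l),\quad k\in\ZZ .
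\]
Since $c_{-k}=c_k$, every $c_k$ with $|k|<N$ is a known multiple of one entry of $\cxx$. We call it a \emph{sample}.

The problem is to compute $\x$ from few samples, given an integer $M$ with $m\le M\le N$. The output is the list of the nonzero entries of $\x$ with their indices. As in \cite{BP2}, reading a sample, an arithmetic operation, a comparison and the evaluation of a cosine each have unit cost. The only result we quote is the ordinary fast DCT: if $n$ is a power of two, then $\Ct_n$ is orthogonal, and its inverse can be applied to a vector with $\OO(n\log 2n)$ real operations and without an FFT \cite{PT,Wang}.

\subsection{Outline of the Paper}
Section \ref{sec:moments} introduces the array and expresses the moments of its columns by samples. Section \ref{sec:column} recovers a column from four moments. Section \ref{sec:direct} states the algorithm and completes the proof of the main theorem. The theorem in \cite{BP2} is phrased for one particular algorithm, so in Section \ref{sec:iterative} we verify that algorithm as well; the main theorem does not depend on this part. Section \ref{sec:numerics} comments on noisy data.

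\section{Moments of the Reflected Blocks}\label{sec:moments}
Let $n\le N$ be a power of two and $d\coloneqq N/n$. We arrange the indices $0,\dotsc,N-1$ in $d$ rows and $n$ columns, running alternately from left to right and from right to left. Thus row $q\in\{0,\dotsc,d-1\}$ and column $r\in\{0,\dotsc,n-1\}$ hold the index
\[
 \ell(q,r)\coloneqq\begin{cases} qn+r&\text{if $q$ is even,}\\ (q+1)n-1-r&\text{if $q$ is odd.}\end{cases}
\]
To this position we attach the \emph{node} $s_{q,r}\coloneqq\cos\theta_{\ell(q,r)}$. The indices increase down each column and $0<\theta_l<\pi$. With the convention $s_{d,r}\coloneqq-1$ we therefore have
\[
 s_{0,r}>s_{1,r}>\dots>s_{d,r}.
\]
For $i\ge0$ the \emph{$i$th moment} of column $r$ is
\[
 p_i(r)\coloneqq\sum_{q=0}^{d-1}x_{\ell(q,r)}\,s_{q,r}^{\,i},
 \qquad\text{and we write}\qquad \p_i\coloneqq\bigl(p_i(r)\bigr)_{r=0}^{n-1}.
\]

\begin{lem}\label{lem:moments}
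For every $\x\in\RR^N$, $i\ge0$ and $k\in\ZZ$,
\begin{equation}\label{eq:moments}
 \sum_{r=0}^{n-1}p_i(r)\cos\frac{k(2r+1)\pi}{2n}
 =2^{-i}\sum_{\sigma=0}^{i}\binom i\sigma c_{dk+i-2\sigma}.
\end{equation}
\end{lem}
\begin{proof}
Put $\varphi_r\coloneqq\frac{(2r+1)\pi}{2n}$. If $l=\ell(q,r)$, then $d\theta_l=\frac{(2l+1)\pi}{2n}$ equals $q\pi+\varphi_r$ for even $q$ and $(q+1)\pi-\varphi_r$ for odd $q$. In both cases $\cos(k\varphi_r)=\cos(dk\theta_l)$. Hence the left-hand side of \eqref{eq:moments} is
\[
 \sum_{l=0}^{N-1}x_l\,(\cos\theta_l)^i\cos(dk\theta_l).
\]
Applying $2\cos\theta\cos(a\theta)=\cos((a+1)\theta)+\cos((a-1)\theta)$ a total of $i$ times gives the right-hand side.
\end{proof}

For $0\le k<n$ the left-hand side of \eqref{eq:moments}, multiplied by $\sqrt{2/n}\,\varepsilon_k$, is the $k$th entry of $\Ct_n\p_i$. So one inverse DCT-II of length $n$ produces the $i$th moments of all columns.

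\section{Recovery Procedure for a Single Column}\label{sec:column}
The next lemma is Prony's method for at most two terms. Because the two nodes are neighbors, their mean identifies them and no roots have to be computed.

\begin{lem}\label{lem:column}
Let $s_0>s_1>\dots>s_d$ be real numbers. Let $\vv\in\RR^d$ be nonzero with first nonzero entry $v_q$, set $v_d\coloneqq0$, and assume that all entries other than $v_q$ and $v_{q+1}$ vanish. Put $p_i\coloneqq\sum_{k=0}^{d-1}v_ks_k^i$ and $\Delta\coloneqq p_0p_2-p_1^2$. Then $(p_0,p_1)\neq(0,0)$, the number
\begin{equation}\label{eq:tau}
 \tau\coloneqq\begin{cases} p_1/p_0&\text{if }\Delta=0,\\ (p_0p_3-p_1p_2)/(2\Delta)&\text{if }\Delta\neq0\end{cases}
\end{equation}
is well defined, and $q$ is the largest index with $s_q\ge\tau$. Moreover,
\begin{equation}\label{eq:values}
 v_{q+1}=\frac{s_qp_0-p_1}{s_q-s_{q+1}},\qquad v_q=p_0-v_{q+1}.
\end{equation}
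\end{lem}
\begin{proof}
Write $a=v_q\neq0$, $b=v_{q+1}$, $s=s_q$ and $t=s_{q+1}$, so that $p_i=as^i+bt^i$. Then $p_0=a+b$ and $sp_0-p_1=b(s-t)$. This gives \eqref{eq:values}, and since $a\neq0$ it also shows that $p_0$ and $p_1$ cannot both vanish. Expanding the products, we find
\[
 \Delta=ab\,(s-t)^2,\qquad p_0p_3-p_1p_2=ab\,(s-t)^2(s+t).
\]
If $\Delta=0$, then $b=0$, so $p_0=a\neq0$ and $\tau=s$. Otherwise $\tau=(s+t)/2$. In both cases $s_q\ge\tau>s_{q+1}$.
\end{proof}

\section{The Sparse DCT Algorithms}

\subsection{The Direct Sparse DCT}\label{sec:direct}
Algorithm \ref{alg:direct} applies Lemma \ref{lem:column} to each column. It keeps an interval $Q$ of candidate rows, so that only the first nonzero column requires a long search.

\begin{algorithm}[ht]
\caption{Direct Sparse DCT for Vectors with Short Support}\label{alg:direct}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
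\renewcommand{\algorithmicensure}{\textbf{Output:}}
\Require $M\le N=2^J$ and access to $\cxx$, where $\x\in\RR^N$ has support length at most $M$.
\State $n\gets2^{\lceil\log M\rceil}$, \ $d\gets N/n$, \ $Q\gets\{0,\dotsc,d-1\}$
\State If $d\le2$, compute $\x$ by an inverse DCT-II of length $N$ and stop. \label{line:full}
\State Compute $\p_0,\p_1,\p_2,\p_3$ from \eqref{eq:moments} by four inverse DCT-IIs of length $n$. \label{line:dct}
\For{each $r\in\{0,\dotsc,n-1\}$ with $(p_0(r),p_1(r))\neq(0,0)$}
 \State Compute $\tau$ from $p_0(r),\dotsc,p_3(r)$ by \eqref{eq:tau}.
 \State Find the largest $q\in Q$ with $s_{q,r}\ge\tau$ by bisection. \label{line:bisect}
 \State Compute $v_q$ and $v_{q+1}$ by \eqref{eq:values}, with the nodes $s_{q,r}$ and $s_{q+1,r}$.
 \State Record $x_{\ell(q,r)}=v_q$ and, if $v_{q+1}\neq0$, also $x_{\ell(q+1,r)}=v_{q+1}$.
 \State $Q\gets Q\cap\{q-1,q,q+1\}$ \label{line:shrink}
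\EndFor
\Ensure The nonzero entries of $\x$ with their indices.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $\x\in\RR^N$, $N=2^J$, have support length $m$, and let a bound $M$ with $m\le M\le N$ be given. For exact data, the deterministic Algorithm \ref{alg:direct} recovers $\x$ with $\OO\left(M\log M+\log\frac NM\right)$ real operations and without an FFT. It reads fewer than $14M$ entries of $\cxx$, whose positions depend only on $N$ and $M$.
\end{thm}
\begin{proof}
We have $M\le n<2M$. If $d\le2$, then $N<4M$ and line \ref{line:full} meets both bounds. So let $d\ge4$.

Each row consists of $n\ge m$ consecutive indices, so the support interval meets at most two rows, and these are adjacent. Hence every nonzero column satisfies the hypothesis of Lemma \ref{lem:column}, and the loop visits exactly the nonzero columns. As long as $Q$ contains all nonzero rows, the lemma shows that line \ref{line:bisect} finds the first nonzero position $q$ of the column and that the column is recorded correctly. Row $q$ is then nonzero, so $Q$ still contains all nonzero rows after line \ref{line:shrink}. Thus the output is correct.

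Line \ref{line:dct} uses only the values $c_{dk+e}$ with $0\le k<n$ and $|e|\le3$. These are samples, because $|dk+e|\le N-d+3<N$, and there are at most $7n<14M$ of them. The four transforms cost $\OO(n\log2n)$ operations. The first bisection evaluates $\OO(\log d)$ nodes. Afterwards $|Q|\le3$, so every further column costs $\OO(1)$. As $d\le N/M$, the total is $\OO\left(M\log M+\log\frac NM\right)$.
\end{proof}

Since $m\ge1$, these bounds imply the runtime $\OO(M\log M+m\log\frac NM)$ and the sampling complexity $\OO(M+m\log\frac NM)$ of \cite{BP2}, Theorem 4.2. If the support length is known exactly, the choice $M=m$ gives the bounds of \cite{BP2}, Theorem 4.3 in the same way. Condition \eqref{eq:nc} was not used.

\begin{ex}
Let $N=8$, $M=2$ and $\x=(0,0,0,1,-1,0,0,0)^T$, which violates \eqref{eq:nc}. The rows of the index array are $(0,1)$, $(3,2)$, $(4,5)$ and $(7,6)$, and both column sums are zero. With $s\coloneqq\cos\frac{7\pi}{16}$ we have $s_{1,0}=s$ and $s_{2,0}=-s$, so column $0$ has the moments $0,\,2s,\,0,\,2s^3$. Hence $\Delta=-4s^2$, $\tau=0$ and $q=1$, and \eqref{eq:values} returns $x_4=-1$ and $x_3=1$.
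\end{ex}

\subsection{The Iterative Sparse DCT}\label{sec:iterative}
We now verify Algorithm 1 of \cite{BP2} itself, for exact data and with its threshold tests read as tests for zero. The method and the division into two cases are due to Bittens and Plonka. We only shorten the verification, by replacing the matrix computations with scalar identities. Besides Lemma \ref{lem:moments} we use the standard fact that the symmetric matrix
\[
 \mathbf S^{\mathrm{IV}}_n\coloneqq\sqrt{\frac2n}\left(\sin\frac{(2k+1)(2l+1)\pi}{4n}\right)_{k,\,l=0}^{n-1}
\]
is orthogonal and, up to a reversal and sign changes, is the matrix of the DCT-IV. For a power of two $n$ it can be applied with $\OO(n\log2n)$ real operations \cite{PT,Wang}.

Let $L\coloneqq\lceil\log M\rceil+1$. We assume $L\le J$, since otherwise $N<4M$ and a full inverse DCT-II suffices. For $L\le j\le J$ let $\x^{(j)}$ be the vector $\p_0$ of column sums for $n=2^j$. Its $r$th entry is the sum of all $x_l$ with $l\equiv r$ or $l\equiv-1-r\pmod{2^{j+1}}$. In particular $\x^{(J)}=\x$. For $L\le j<J$ write
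\[
 h\coloneqq2^j\ge2M,\qquad \uu\coloneqq\x^{(j)},\qquad \y\coloneqq\x^{(j+1)},\qquad \alpha_l\coloneqq\frac{(2l+1)\pi}{4h}.
\]
Then $u_l=y_l+y_{2h-1-l}$ for $0\le l<h$. So $\y$ is determined by $\uu$ and the vector $\w$ of differences $w_l\coloneqq y_l-y_{2h-1-l}$. Lemma \ref{lem:moments} with $n=2h$ and $i=0$, together with $\alpha_{2h-1-l}=\pi-\alpha_l$, gives
\begin{equation}\label{eq:odd}
 g_k\coloneqq c_{kN/(2h)}=\sum_{l=0}^{h-1}w_l\cos(k\alpha_l)\qquad\text{for odd }k.
\end{equation}

The algorithm computes $\x^{(L)}$ by one inverse DCT-II, using Lemma \ref{lem:moments}. For $j=L,\dotsc,J-1$ it then passes from $\uu$ to $\y$ as follows, storing each vector on its support interval only. Let $\lambda$ be the index of the first nonzero entry of $\uu$, and let $m'$ be the support length of $\uu$.
\begin{itemize}
\item[(A)] If $\lambda<h-M$, find an odd $k$ with $0<k<2m'$ and $g_k\neq0$. Set $\w=\uu$ if $g_k=\sum_lu_l\cos(k\alpha_l)$, and $\w=-\uu$ otherwise.
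\item[(B)] If $\lambda\ge h-M$, let $\kappa\coloneqq2^{\lceil\log(h-\lambda)\rceil}$ and $f_k\coloneqq(2k+1)h/\kappa$. Set $w_l=0$ for $l<h-\kappa$, and obtain the other entries by one DCT-IV from the equations
\begin{equation}\label{eq:dst}
 g_{f_k+1}-g_{f_k-1}=2(-1)^{h/(2\kappa)}\sum_{l=0}^{\kappa-1}w_{h-1-l}\cos\alpha_l\,\sin\frac{(2k+1)(2l+1)\pi}{4\kappa},\quad 0\le k<\kappa .
\end{equation}
\end{itemize}

\begin{thm}[Bittens and Plonka]\label{thm:iterative}
Let $\x\in\RR^N$, $N=2^J$, have support length $m\le M$ and satisfy \eqref{eq:nc}, and let $L\le J$. For exact data, this algorithm recovers $\x$ with $\OO\left(M\log M+m\log\frac NM\right)$ operations from $\OO\left(M+m\log\frac NM\right)$ samples.
\end{thm}
\begin{proof}
\emph{Supports.} Call level $j$ \emph{crossing} if the support interval of $\y$ contains both $h-1$ and $h$. At any other level the fold just copies or mirrors the support block, and $\w=\pm\uu$. If $\uu\neq\mathbf 0$ is supported in its last $M$ entries, then $\x^{(j-1)},\dotsc,\x^{(L)}$ are supported in their first $M$ entries, because all lengths are at least $2M$. So all lower levels are non-crossing and fall under (A).

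Consider the highest crossing level, if there is one. There $\y$ has support length $m$ and end entries $x_\mu$ and $x_\nu$. The end that is farther from $h-\frac12$ is folded onto a zero entry. If both ends are equally far, then $m$ is even and their sum is nonzero by \eqref{eq:nc}. In either case this end yields the first nonzero entry of $\uu$. Hence $h-\lambda\le m$, the level falls under (B), and $w_l=0$ for $l<\lambda$.

It follows that (B) occurs at most once and that $\w=\pm\uu$ in case (A). At every level $\uu\neq\mathbf 0$, $m'\le m$, and $w_l=0$ for $l<\lambda$.

\emph{Case (A).} The functions $\cos(k\alpha)$, $k=1,3,\dotsc,2m'-1$, are odd polynomials in $\cos\alpha$ of exact degree $k$, so they span all odd polynomials of degree less than $2m'$. One of these is $P(z)=z\prod_{l=\lambda+1}^{\lambda+m'-1}(z^2-\cos^2\alpha_l)$. The numbers $\cos\alpha_l$, $0\le l<h$, are distinct and positive, so $\sum_lw_lP(\cos\alpha_l)=w_\lambda P(\cos\alpha_\lambda)\neq0$. By \eqref{eq:odd} this sum is a linear combination of $g_1,g_3,\dotsc,g_{2m'-1}$. So one of them is nonzero, and it determines the sign in $\w=\pm\uu$.

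\emph{Case (B).} Since $\kappa\le2^{L-1}\le h/2$, the number $f=f_k$ is even, $0<f\pm1<2h$, and $f/2\equiv h/(2\kappa)\pmod2$. For $\alpha=\alpha_{h-1-l}=\frac\pi2-\alpha_l$ we have
\[
 \cos((f+1)\alpha)-\cos((f-1)\alpha)=-2\sin\alpha\,\sin(f\alpha)=2(-1)^{f/2}\cos\alpha_l\,\sin(f\alpha_l).
\]
Inserting this into \eqref{eq:odd} proves \eqref{eq:dst}. This system is solved by applying $\mathbf S^{\mathrm{IV}}_\kappa$, rescaling, and dividing by $\cos\alpha_l>0$.

\emph{Costs.} The initial transform and the at most one step (B) take $\OO(M\log2M)$ operations and $\OO(M)$ samples. There are at most $J-L\le\log\frac NM$ steps (A), and each takes $\OO(m)$ operations and at most $m$ samples.
\end{proof}

\section{Remarks on Numerics}\label{sec:numerics}
The theorems above, like those of \cite{BP2}, are statements about exact data. We prove nothing about noise or rounding errors and report no experiments. Algorithm \ref{alg:direct} tests numbers for zero and divides by $\Delta=ab(s-t)^2$, where $|s-t|<\pi M/N$, so it should be expected to be sensitive to perturbations when $N/M$ is large. For noisy data the iterative algorithm, whose robustness is examined experimentally in \cite{BP2}, Section 5, is likely to remain the better choice.

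\end{document}
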